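\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\title{Strategy-proof solution to box-constrained problem of rating alternatives through consistent pairwise comparisons, and a characterization of log-Chebyshev approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
Several experts compare the same alternatives in pairs, and a common vector of ratings has to be chosen subject to box constraints. Each expert wants this vector to approximate his or her own comparison matrix well. We ask whether a Pareto-optimal vector can be chosen by a strategy-proof rule, under which no expert gains by submitting a false matrix. For consistent matrices and the log-Chebyshev error, we prove that it can, for any number of experts and alternatives: it suffices to take the greatest feasible vector that minimizes the product of the multiplicative errors. This rule is also anonymous and neutral. We then prove that these properties characterize the Chebyshev norm. For every symmetric norm not proportional to it, and every sufficiently large number of alternatives (four suffice for $\ell_{p}$ with $p<\infty$), there is a box on which no anonymous, neutral and Pareto-optimal rule for two, or any even number of, experts is strategy-proof. For inconsistent matrices, we obtain an approximate guarantee. We construct a Pareto-optimal rule for $m$ experts under which a false matrix reduces the error by a factor of at most $\lambda^{6m+2}$, where $\lambda$ bounds the tropical spectral radii of the true and submitted matrices. As a by-product, the minisum location of one facility in the Chebyshev metric has an exactly optimal strategy-proof solution in every dimension.
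\end{abstract}

\section{Introduction}

When alternatives are rated from several matrices of pairwise comparisons, the matrices often come from different people, such as the members of a committee or the experts in charge of different criteria. If these people have a stake in the result, they may adjust their comparisons to the method in use \cite{Sasaki2023}. Under geometric averaging, for instance, one expert can move the ratings to any desired position by exaggerating. A solution that is optimal for the submitted matrices then says little about the actual judgments. It is therefore important to know which methods, if any, can deliver optimal ratings and also make it optimal to tell the truth.

\subsection{Pareto-optimal ratings from pairwise comparisons}

The judgments of an expert on $n$ alternatives form a positive matrix $\bm{A}=(a_{ij})$, where $a_{ij}$ estimates how many times alternative $i$ is better than $j$. The matrix is reciprocal, that is, $a_{ji}=1/a_{ij}$. It is called consistent if $a_{ij}=x_{i}/x_{j}$ for a positive vector $\bm{x}$ of ratings. Ratings are usually derived by the principal eigenvector method \cite{Saaty1977} or by the geometric mean method \cite{Crawford1985}, which minimizes the Euclidean norm of the logarithmic deviations of $x_{i}/x_{j}$ from $a_{ij}$. Taking the Chebyshev norm instead gives the log-Chebyshev approximation, which can be handled by means of tropical algebra \cite{Elsner2004}.

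With several matrices, each approximation error becomes a separate objective \cite{Gursoy2013}. Krivulin described all Pareto-optimal log-Chebyshev ratings for two matrices, first without constraints \cite{Krivulin2020}, then with bounds on the ratios of ratings \cite{Krivulin2021}, and then with box constraints \cite{Krivulin2022}. The last paper is our starting point. It suggests that, for more matrices, one should look for a few particular solutions, and solutions of the max-ordering and lexicographic types were later obtained in \cite{Krivulin2024}. These results leave open which Pareto-optimal solution ought to be taken, and whether the Chebyshev norm has an advantage over other norms beyond analytical tractability. We give an answer to both questions in terms of incentives.

\subsection{Strategy-proof choice of a solution}

A rule is strategy-proof if no participant can ever gain from a false report. On a line, the median is strategy-proof and Pareto-optimal \cite{Moulin1980}, but in higher dimensions the classical results are mostly negative. If all continuous convex preferences are admitted, a strategy-proof rule whose range is at least two-dimensional is dictatorial \cite{Zhou1991}. For Euclidean distances in dimension three or more, no anonymous and Pareto-optimal rule for several agents is strategy-proof \cite{Peters1992}; strictly convex norms are studied in \cite{Stel2000}. In particular, the point that minimizes the sum of Euclidean distances can be manipulated \cite{ElMhamdi2021}. The usual remedy is the coordinate-wise median, which gives up optimality. In the Chebyshev metric, its worst-case approximation ratio tends to $3$ as the dimension grows \cite{Gravin2025}.

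Exact minimization of the total distance is known to be strategy-proof on trees \cite{Alon2009}, in the space $\ell_{1}$, and for the $\ell_{1}$ distance on a simplex \cite{Lindner2008,Goel2019,Freeman2021}. On the simplex, maximizing the product of Leontief utilities $\min_{j}x_{j}/p_{j}$ is strategy-proof as well \cite{Brandt2024}. These are the closest positive results that we know of. The log-Chebyshev error of a consistent matrix is a different function, namely the Hilbert projective (tropical) distance. The minimizers of a sum of such distances, called tropical Fermat--Weber points, have been studied from the geometric and computational points of view \cite{Lin2018,Sabol2024}.

In this paper, we prove that for consistent matrices the greatest such minimizer in the box gives a strategy-proof rule (Theorem~\ref{T-main}). We then show that the Chebyshev norm is the only symmetric norm for which strategy-proofness, Pareto optimality, and equal treatment of experts and of alternatives are compatible in all box-constrained problems with consistent matrices (Theorem~\ref{T-norm} and Corollary~\ref{C-norm}). Among symmetric scalarizations, the sum of logarithmic errors is essentially the only one that can be used (Theorem~\ref{T-product}). For inconsistent matrices, we do not obtain exact strategy-proofness. Instead, we construct a Pareto-optimal rule for which the gain from a false report is bounded in terms of the inconsistency and the number of experts only (Theorem~\ref{T-inconsistent}).

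Section~\ref{S-rules} states the problem, and Section~\ref{S-prelim} collects the notation and tools. The strategy-proof solution is derived in Section~\ref{S-solution}, and the converse results in Section~\ref{S-converse}. Section~\ref{S-application} deals with inconsistent matrices, and Section~\ref{S-conclusions} concludes.

\section{Log-Chebyshev approximation based rating rules}
\label{S-rules}

All logarithms are to base $2$. For a reciprocal matrix $\bm{A}$ and a positive vector $\bm{x}$, we have
\begin{equation*}
\max_{i,j}\left|\log a_{ij}-\log\frac{x_{i}}{x_{j}}\right|
=
\log(\bm{x}^{-}\bm{A}\bm{x}),
\qquad
\bm{x}^{-}\bm{A}\bm{x}
=
\max_{i,j}\frac{a_{ij}x_{j}}{x_{i}}.
\end{equation*}
We call $\bm{x}^{-}\bm{A}\bm{x}$ the error of $\bm{x}$, and its logarithm the logarithmic error.

Let $m$ experts have matrices $\bm{A}_{1},\ldots,\bm{A}_{m}$ of order $n$, and let $\bm{g}$ be a nonnegative vector and $\bm{h}$ a positive vector with $\bm{g}\leq\bm{h}$. The problem solved in \cite{Krivulin2022} for $m=2$ is
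\begin{equation}
\begin{aligned}
\min_{\bm{x}>\bm{0}}
&&&
(\bm{x}^{-}\bm{A}_{1}\bm{x},\ldots,\bm{x}^{-}\bm{A}_{m}\bm{x});
\\
\text{s.t.}
&&&
\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-multi}
\end{equation}

Fix the constraints and a class of admissible matrices. A \emph{rule} assigns a feasible vector to every profile $(\bm{A}_{1},\ldots,\bm{A}_{m})$ of admissible matrices. It is \emph{Pareto-optimal} if no feasible vector ever makes one of the errors smaller without making another larger. It is \emph{anonymous} if its result does not depend on the order of the matrices. It is \emph{neutral} if it commutes with every permutation of the alternatives that preserves the constraints.

Suppose that a rule returns $\bm{x}$ for a profile, and returns $\widetilde{\bm{x}}$ after one matrix $\bm{A}_{l}$ is replaced by an admissible matrix $\widetilde{\bm{A}}_{l}$. The rule is \emph{strategy-proof} if in every such situation
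\begin{equation*}
\bm{x}^{-}\bm{A}_{l}\bm{x}
\leq
\widetilde{\bm{x}}^{-}\bm{A}_{l}\widetilde{\bm{x}}.
\end{equation*}

\section{Preliminary definitions and results}
\label{S-prelim}

\subsection{Max-algebra}

We write $\oplus$ for the maximum, and use it in place of addition in all matrix products. For a positive column (row) vector $\bm{x}$, the symbol $\bm{x}^{-}$ denotes the row (column) vector with components $1/x_{i}$. The consistent matrices are those of the form $\bm{x}\bm{x}^{-}$.

The spectral radius $\lambda$ of a positive matrix $\bm{A}$ is the largest geometric mean of its entries along a cycle. It is known \cite{Elsner2004,Krivulin2022,Krivulin2024} that $\lambda$ is the minimum of $\bm{x}^{-}\bm{A}\bm{x}$ over all positive vectors, and that the greatest minimizer not exceeding $\bm{h}$ is
\begin{equation}
\widehat{\bm{x}}
=
(\bm{h}^{-}(\lambda^{-1}\bm{A})^{\ast})^{-},
\label{E-proxy}
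\end{equation}
where $\bm{B}^{\ast}=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1}$. A reciprocal matrix has $\lambda\geq1$, with equality if and only if it is consistent.

\subsection{Logarithmic coordinates}

The proofs use the coordinates $y_{i}=\log x_{i}$ and ordinary arithmetic. A positive matrix of rank one has $\log a_{ij}=p_{i}-q_{j}$ for some $\bm{p},\bm{q}\in\mathbb{R}^{n}$, and its logarithmic error is
\begin{equation}
E(\bm{y})
=
\max_{i}(p_{i}-y_{i})+\max_{j}(y_{j}-q_{j}).
\label{E-rankone}
\end{equation}
For a consistent matrix, $\bm{p}=\bm{q}$, and we call $\bm{p}$ its ideal point. In this case,
\begin{equation*}
E(\bm{y})=\rho(\bm{y}-\bm{p}),
\qquad
\rho(\bm{v})=\max_{i}v_{i}-\min_{i}v_{i}.
\end{equation*}
The logarithmic error of any positive matrix satisfies
\begin{equation}
E(\bm{y}+\bm{u})\leq E(\bm{y})+\rho(\bm{u}).
\label{I-Lipschitz}
\end{equation}

We denote the unit vectors by $\bm{e}_{i}$. Throughout, $Y\subseteq\mathbb{R}^{n}$ is a nonempty set defined by finitely many (possibly no) inequalities of the forms $y_{i}\leq c$, $y_{i}\geq c$ and $y_{i}-y_{j}\leq c$. The feasible set of problem \eqref{P-multi} is of this type.

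\subsection{Exchange inequality}

The next lemma expresses, for the functions \eqref{E-rankone}, the property known in discrete convex analysis as L$^{\natural}$-convexity \cite{Murota2003}. We include the short proof.

\begin{lemma}
\label{L-exchange}
Let $\bm{y},\bm{z}\in Y$, let $\theta:\mathbb{R}\to\mathbb{R}$ be a nondecreasing $1$-Lipschitz function with $\theta(0)=0$, and put $u_{i}=\theta(z_{i}-y_{i})$. Then $\bm{y}+\bm{u}$ and $\bm{z}-\bm{u}$ belong to $Y$, and every function \eqref{E-rankone} satisfies
\begin{equation*}
E(\bm{y}+\bm{u})+E(\bm{z}-\bm{u})\leq E(\bm{y})+E(\bm{z}).
\end{equation*}
\end{lemma}
\begin{proof}
Put $\bm{\delta}=\bm{z}-\bm{y}$. The number $u_{i}$ lies between $0$ and $\delta_{i}$, and $u_{i}-u_{j}$ lies between $0$ and $\delta_{i}-\delta_{j}$. Therefore each component, and each difference of components, of $\bm{y}+\bm{u}$ and of $\bm{z}-\bm{u}$ lies between the corresponding values for $\bm{y}$ and $\bm{z}$. This proves that both vectors are in $Y$.

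For the same reason, $(y_{i}+u_{i})+(z_{j}-u_{j})$ lies between $y_{i}+z_{j}$ and $z_{i}+y_{j}$. Hence, for all $i$ and $j$,
\begin{align*}
(y_{i}+u_{i}-q_{i})+(z_{j}-u_{j}-q_{j})
&\leq
\max_{k}(y_{k}-q_{k})+\max_{k}(z_{k}-q_{k}),
\\
(p_{i}-y_{i}-u_{i})+(p_{j}-z_{j}+u_{j})
&\leq
\max_{k}(p_{k}-y_{k})+\max_{k}(p_{k}-z_{k}).
\end{align*}
We maximize each left-hand side over $i$ and $j$, and add the results.
\end{proof}

\begin{lemma}
\label{L-greatest}
A linear combination $F$, with positive coefficients, of functions \eqref{E-rankone} attains its minimum on $Y$. If $Y$ is bounded from above, then one of the minimizers is componentwise greatest.
\end{lemma}
\begin{proof}
The function $F$ is convex, piecewise linear and bounded from below, so its minimizers on $Y$ form a nonempty polyhedron. By Lemma~\ref{L-exchange} with $\theta(t)=\max(t,0)$, the componentwise maximum of two minimizers is a minimizer. If $Y$ is bounded from above, then $y_{1}+\cdots+y_{n}$ attains its maximum on this polyhedron, and the point where it does so is the greatest minimizer.
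\end{proof}

\section{Strategy-proof solution of constrained problem}
\label{S-solution}

We work in a slightly wider setting than \eqref{P-multi}. Given weights $w_{1},\ldots,w_{m}>0$ and a nonnegative matrix $\bm{C}$ of bounds on the ratios of ratings, consider the problem
\begin{equation}
\begin{aligned}
\min_{\bm{x}>\bm{0}}
&&&
\prod_{l=1}^{m}(\bm{x}^{-}\bm{A}_{l}\bm{x})^{w_{l}};
\\
\text{s.t.}
&&&
\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-product}
\end{equation}
Box constraints correspond to $\bm{C}=\bm{0}$.

\subsection{Solution for any number of experts}

\begin{theorem}
\label{T-main}
Let the constraints in \eqref{P-product} have a positive solution. For every profile of positive matrices of rank one, in particular of consistent matrices, problem \eqref{P-product} has a greatest solution. The rule that returns this solution has the following properties on this class of matrices.
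\begin{enumerate}
\item
It is Pareto-optimal and neutral, and it is anonymous if the weights are equal.
\item
It is strategy-proof.
\end{enumerate}
\end{theorem}

The proof rests on the following lemma, which shows that a profitable false report can arise only from the way in which ties between optimal solutions are broken.

\begin{lemma}
\label{L-key}
Let $E$ and $\widetilde{E}$ be functions \eqref{E-rankone}, let $G$ be a nonnegative linear combination of such functions, and let $w>0$. Suppose that $\bm{z}$ minimizes $F=G+wE$ on $Y$, that $\bm{y}$ minimizes $\widetilde{F}=G+w\widetilde{E}$ on $Y$, and that $E(\bm{y})<E(\bm{z})$. Then there is a vector $\bm{u}\ne\bm{0}$ such that the following statements hold.
\begin{enumerate}
\item
The vector $\bm{z}-\bm{u}$ minimizes $F$ on $Y$, and $\bm{y}+\bm{u}$ minimizes $\widetilde{F}$ on $Y$.
\item
Either $\bm{u}\geq\bm{0}$ or $\bm{u}\leq\bm{0}$.
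\item
$\|\bm{z}-\bm{u}\|_{2}^{2}+\|\bm{y}+\bm{u}\|_{2}^{2}<\|\bm{z}\|_{2}^{2}+\|\bm{y}\|_{2}^{2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\bm{\delta}=\bm{z}-\bm{y}$. With $E$ written as in \eqref{E-rankone}, let $I$ be the set of indices that maximize $p_{i}-z_{i}$, and $J$ the set of indices that maximize $z_{j}-q_{j}$. For all $i\in I$ and $j\in J$, we have
\begin{equation*}
E(\bm{z})
>
E(\bm{y})
\geq
(p_{i}-y_{i})+(y_{j}-q_{j})
=
E(\bm{z})+\delta_{i}-\delta_{j}.
\end{equation*}
We can therefore choose a number $c$, different from $0$ and from all components of $\bm{\delta}$, such that
\begin{equation*}
\max_{i\in I}\delta_{i}<c<\min_{j\in J}\delta_{j}.
\end{equation*}

Take $\varepsilon>0$ so small that $[c,c+\varepsilon]$ contains neither $0$ nor a component of $\bm{\delta}$, and that in each of the two maxima defining $E(\bm{z})$, every nonmaximal term is more than $\varepsilon$ below the maximum. Let $\theta$ be the continuous function with $\theta(0)=0$ that has slope $1$ on $[c,c+\varepsilon]$ and slope $0$ elsewhere, and put $u_{i}=\theta(\delta_{i})$.

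The components of $\bm{u}$ take exactly two values, which are $0$ and $\varepsilon$ if $c>0$, and $-\varepsilon$ and $0$ if $c<0$. This gives the second statement. Whenever $u_{i}\ne0$, the number $\delta_{i}-u_{i}$ is nonzero and has the sign of $u_{i}$. The third statement follows, since its right-hand side minus its left-hand side equals $2\sum_{i}u_{i}(\delta_{i}-u_{i})$.

The vector $\bm{u}$ takes its smaller value on $I$ and its larger value on $J$. By the choice of $\varepsilon$, inequality \eqref{I-Lipschitz} and Lemma~\ref{L-exchange}, respectively,
\begin{gather*}
E(\bm{z}-\bm{u})=E(\bm{z})-\varepsilon,
\qquad
\widetilde{E}(\bm{y}+\bm{u})\leq\widetilde{E}(\bm{y})+\varepsilon,
\\
G(\bm{z}-\bm{u})+G(\bm{y}+\bm{u})\leq G(\bm{z})+G(\bm{y}).
\end{gather*}
Together, these relations yield
\begin{equation*}
F(\bm{z}-\bm{u})+\widetilde{F}(\bm{y}+\bm{u})\leq F(\bm{z})+\widetilde{F}(\bm{y}).
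\end{equation*}
Both new vectors are in $Y$, so neither term on the left is less than the corresponding term on the right. Hence the corresponding terms are equal, which is the first statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-main}]
In logarithmic coordinates, problem \eqref{P-product} is to minimize $w_{1}E_{1}+\cdots+w_{m}E_{m}$ over a set $Y$ that is bounded from above. The greatest solution exists by Lemma~\ref{L-greatest}. It is Pareto-optimal because the weights are positive. Neutrality, and anonymity for equal weights, follow from the uniqueness of the greatest solution.

Suppose that the truthful result is $\bm{z}$, and that expert $l$ obtains by a false report a result $\bm{y}$ with $E_{l}(\bm{y})<E_{l}(\bm{z})$. We apply Lemma~\ref{L-key} with $E=E_{l}$, $w=w_{l}$ and $G=\sum_{k\ne l}w_{k}E_{k}$, where $\widetilde{E}$ is the logarithmic error of the false matrix. If $\bm{u}\geq\bm{0}$, then the solution $\bm{y}+\bm{u}$ shows that $\bm{y}$ is not the greatest solution for the false profile. If $\bm{u}\leq\bm{0}$, then $\bm{z}-\bm{u}$ shows that $\bm{z}$ is not the greatest solution for the true profile. Both cases contradict the definition of the rule.
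\end{proof}

The rule is easy to evaluate. If $\bm{A}_{l}$ is given by the vectors $\bm{p}^{l}$ and $\bm{q}^{l}$, we minimize $\sum_{l}w_{l}(s_{l}-t_{l})$ subject to $\bm{y}\in Y$ and $p_{i}^{l}+t_{l}\leq y_{i}\leq q_{i}^{l}+s_{l}$ for all $i$ and $l$. We then maximize $\sum_{i}y_{i}$ over the optimal set. These are two linear programs in $n+2m$ variables (compare \cite{Lin2018,Sabol2024}).

Lemma~\ref{L-key} also has a consequence for facility location: in the Chebyshev metric, strategy-proofness costs nothing in total distance.

\begin{corollary}
\label{C-location}
Let agents located at $\bm{p}^{1},\ldots,\bm{p}^{m}\in\mathbb{R}^{d}$ have the costs $\|\bm{y}-\bm{p}^{l}\|_{\infty}$. For all $m$ and $d$, the rule that returns the minimizer of $\sum_{l}\|\bm{y}-\bm{p}^{l}\|_{\infty}$ with the least Euclidean norm is strategy-proof.
\end{corollary}
\begin{proof}
Take $Y=\mathbb{R}^{2d}$ and the ideal points $(\bm{p}^{l},-\bm{p}^{l})$. The sum of the logarithmic errors has a unique minimizer of least Euclidean norm. By the first and third statements of Lemma~\ref{L-key}, the choice of this minimizer is strategy-proof.

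Both the sum and the norm are invariant under the map $(\bm{y}',\bm{y}'')\mapsto(-\bm{y}'',-\bm{y}')$. The chosen minimizer is thus fixed by the map, and so has the form $(\bm{y},-\bm{y})$. At points of this form, the logarithmic errors equal $2\|\bm{y}-\bm{p}^{l}\|_{\infty}$, and hence $\bm{y}$ is the point described in the statement.
\end{proof}

\subsection{Direct solution for two experts}

For the bi-criteria problem with consistent matrices, there is also a strategy-proof rule in closed form.

\begin{proposition}
\label{P-two}
For two consistent matrices $\bm{A}$ and $\bm{B}$, the vector
\begin{equation}
\bm{x}=\bm{g}\oplus(\bm{h}^{-}\bm{A})^{-}\oplus(\bm{h}^{-}\bm{B})^{-}
\label{E-two}
\end{equation}
minimizes the product of the errors subject to $\bm{g}\leq\bm{x}\leq\bm{h}$. It defines an anonymous, neutral, Pareto-optimal and strategy-proof rule on consistent matrices.
\end{proposition}
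\begin{proof}
Put $\bm{\gamma}=\log\bm{g}$, where $\log0=-\infty$. Shift each of the ideal points $\bm{p}$ of $\bm{A}$ and $\bm{q}$ of $\bm{B}$ by a constant so that it does not exceed $\log\bm{h}$ and equals $\log\bm{h}$ in some component. Then \eqref{E-two} becomes $\bm{z}=\max(\bm{\gamma},\bm{p},\bm{q})$, which is feasible. Since $\min_{i}(z_{i}-p_{i})=0$ and $\max_{i}(q_{i}-p_{i})\geq0$, we have
\begin{equation*}
E_{\bm{A}}(\bm{z})=\max_{i}(\max(\gamma_{i},q_{i})-p_{i}).
\end{equation*}

Every feasible $\bm{y}$ has $\max_{i}(p_{i}-y_{i})\geq0$ and $\max_{i}(q_{i}-y_{i})\geq0$. Any result $\bm{y}$ that the first expert can obtain satisfies $\bm{y}\geq\max(\bm{\gamma},\bm{q})$, and so $E_{\bm{A}}(\bm{y})\geq\max_{i}(y_{i}-p_{i})\geq E_{\bm{A}}(\bm{z})$. The same argument applies to the second expert, which proves strategy-proofness.

For any feasible $\bm{y}$, the sum $\max_{i}(y_{i}-p_{i})+\max_{i}(q_{i}-y_{i})$ is at least $\gamma_{j}-p_{j}$ and at least $q_{j}-p_{j}$ for every $j$. It is therefore at least $E_{\bm{A}}(\bm{z})$. Adding the inequality with $\bm{p}$ and $\bm{q}$ interchanged gives $E_{\bm{A}}(\bm{y})+E_{\bm{B}}(\bm{y})\geq E_{\bm{A}}(\bm{z})+E_{\bm{B}}(\bm{z})$. The remaining properties are immediate.
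\end{proof}

\begin{example}
Let $\bm{g}=\bm{0}$ and $\bm{h}=(1,1,1)^{T}$, and let two consistent matrices be generated by the ratings $(1,1/2,1/4)^{T}$ and $(1/4,1/2,1)^{T}$. Formula \eqref{E-two} gives $(1,1/2,1)^{T}$, and geometric averaging gives $(1/2,1/2,1/2)^{T}$. In both cases, each expert has error $4$.

Now let the first expert submit the matrix generated by $(1,1/8,1/64)^{T}$. Geometric averaging gives $(1/2,1/4,1/8)^{T}$, so the true errors become $1$ and $16$. The result of \eqref{E-two} does not change.
\end{example}

\section{Characterization of log-Chebyshev solution}
\label{S-converse}

The rule of Theorem~\ref{T-main} combines the deviations within a matrix by the Chebyshev norm, and the errors of different matrices by a product. We now examine whether either choice can be changed.

\subsection{Uniqueness of Chebyshev norm}

A norm $\Psi$ on finitely supported real sequences is \emph{symmetric} if it is invariant under permutations and sign changes of the terms. Examples are the $\ell_{p}$ norms and the sum of the $k$ largest absolute values. The $\Psi$-error of $\bm{y}$ for a reciprocal matrix is $\Psi((\log a_{ij}-y_{i}+y_{j})_{i<j})$. For a consistent matrix with ideal point $\bm{p}$, it equals $N(\bm{y}-\bm{p})$, where
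\begin{equation*}
N(\bm{v})=\Psi((v_{i}-v_{j})_{i<j}).
\end{equation*}
The function $N$ is a seminorm invariant under permutations of the components. In this subsection, Pareto optimality and strategy-proofness refer to the $\Psi$-errors.

Let $\psi_{k}$ be the norm of the sequence of $k$ ones. A symmetric norm is monotone in the absolute values of the terms. Hence $\psi_{k}$ is nondecreasing, and it is constant if and only if $\Psi$ is proportional to the Chebyshev norm. Moreover, $\psi_{k}/k$ is nonincreasing. Indeed, for $j\leq k$, the sequence of $k$ ones is $k/j$ times the average of the cyclic shifts of the sequence of $j$ ones and $k-j$ zeros.

\begin{theorem}
\label{T-norm}
Let $\Psi$ be a symmetric norm, let $n\geq4$ be such that $\psi_{n-1}>\psi_{1}$, and let $m$ be even. Then no rule on consistent matrices is anonymous, neutral, Pareto-optimal and strategy-proof for the box with
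\begin{equation*}
\bm{g}=(1,1,1,\ldots,1)^{T},
\qquad
\bm{h}=(2,2,1,\ldots,1)^{T}.
\end{equation*}
\end{theorem}

The assumption on $\Psi$ holds for every $\ell_{p}$ norm with $1\leq p<\infty$ and every $n\geq4$. This includes the log-Euclidean error of the geometric mean method. We first show that under any such norm, an expert may want one rating raised and another lowered with unequal intensities.

\begin{lemma}
\label{L-gradient}
If $n\geq4$ and $\psi_{n-1}>\psi_{1}$, then $N$ is differentiable at some point where its gradient $\bm{\xi}$ has $\xi_{1}>0$, $\xi_{n-1}<0$ and $\xi_{n}<0$, and at least one of $\xi_{n-1}$ and $\xi_{n}$ differs from $-\xi_{1}$.
\end{lemma}
\begin{proof}
The open set of vectors $\bm{v}$ with
\begin{equation*}
v_{1}>v_{2}>\cdots>v_{n},
\qquad
v_{2}-v_{n-1}>v_{n-1}-v_{n}
\end{equation*}
has $\bm{e}_{1}$ in its closure. The convex function $N$ is differentiable almost everywhere, and its gradients are bounded and satisfy $\bm{\xi}\cdot\bm{v}=N(\bm{v})$. Thus $\xi_{1}$ tends to $N(\bm{e}_{1})=\psi_{n-1}$ as $\bm{v}\to\bm{e}_{1}$. We fix a point of differentiability $\bm{v}$ in the open set for which
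\begin{equation}
\xi_{1}>\psi_{1},
\qquad
\xi_{1}>\frac{n-2}{n-1}\psi_{n-1}.
\label{I-xi}
\end{equation}

Put $d_{ij}=v_{i}-v_{j}>0$ for $i<j$. Let $\bm{\omega}=(\omega_{ij})_{i<j}$ be a subgradient of $\Psi$ at $\bm{d}$, so that $\bm{\omega}\cdot\bm{d}=\Psi(\bm{d})$ and $\bm{\omega}\cdot\bm{d}'\leq\Psi(\bm{d}')$ for all $\bm{d}'$. We take for $\bm{d}'$ a unit vector, the vector $\bm{d}$ with one sign changed, and the vector $\bm{d}$ with two terms interchanged. This shows that $0\leq\omega_{ij}\leq\psi_{1}$, and that $d_{ij}>d_{rs}$ implies $\omega_{ij}\geq\omega_{rs}$. The subgradient $\bm{\omega}$ induces a subgradient of $N$ at $\bm{v}$, which must be the gradient, and so
\begin{equation*}
\xi_{i}=\sum_{j>i}\omega_{ij}-\sum_{j<i}\omega_{ji}.
\end{equation*}

We have $\omega_{12}\leq\cdots\leq\omega_{1n}$. If $\omega_{1,n-1}=0$, then $\xi_{1}=\omega_{1n}\leq\psi_{1}$, contrary to \eqref{I-xi}. Hence $\omega_{1n}\geq\omega_{1,n-1}>0$. Since $n\geq4$ and $\omega_{n-1,n}\leq\omega_{2,n-1}$, we obtain
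\begin{equation*}
\xi_{n-1}\leq-\omega_{1,n-1}<0,
\qquad
\xi_{n}\leq-\omega_{1n}<0.
\end{equation*}

Finally, by \eqref{I-xi},
\begin{equation*}
-\xi_{n-1}-\xi_{n}
\leq
N(-\bm{e}_{n-1}-\bm{e}_{n})
=
\psi_{2n-4}
\leq
\frac{2n-4}{n-1}\psi_{n-1}
<
2\xi_{1},
\end{equation*}
and therefore $\xi_{n-1}$ and $\xi_{n}$ cannot both equal $-\xi_{1}$.
\end{proof}

Experts with unequal intensities can trade one rating against another. That such trade conflicts with strategy-proofness is familiar from exchange economies with linear preferences \cite{Schummer1997}. We give a direct argument that needs only six preferences.

\begin{proof}[Proof of Theorem~\ref{T-norm}]
Suppose that a rule with all four properties exists. We divide the experts into two equal groups and let all members of a group submit the same matrix. This gives a rule for two experts that is anonymous, neutral and Pareto-optimal. It is also strategy-proof, because the members of a group can switch to a false matrix one at a time, and no switch reduces their common true error. We may thus assume that $m=2$.

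In logarithmic coordinates, the feasible set is the square $Q$ of points $(y_{1},y_{2})\in[0,1]^{2}$, with all other components zero. If $N$ has gradient $\bm{\xi}$ at $\bm{v}$, then the expert with ideal point $-R\bm{v}$ has the error
\begin{equation*}
N(\bm{y}+R\bm{v})=RN(\bm{v})+\xi_{1}y_{1}+\xi_{2}y_{2}+o(1),
\qquad
R\to\infty,
\end{equation*}
uniformly on $Q$. We apply this to the point from Lemma~\ref{L-gradient} and to its negative, with the components permuted. For some $a>b>0$ and $c_{1},c_{2}>0$, we obtain six types of experts whose errors, up to additive constants, tend to
\begin{align*}
K_{1}&=-ay_{1}+by_{2},
&
L_{1}&=-by_{1}+ay_{2},
&
U&=-c_{1}y_{1}-c_{2}y_{2},
\\
K_{2}&=by_{1}-ay_{2},
&
L_{2}&=ay_{1}-by_{2},
&
D&=c_{1}y_{1}+c_{2}y_{2}.
\end{align*}
We take the ideal points for $K_{2}$ and $L_{2}$ to be those for $K_{1}$ and $L_{1}$ with the first two components interchanged.

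Choose a sequence $R\to\infty$ along which the result of the rule converges for each of the finitely many pairs $(T,T')$ of types, and denote the limit by $\varphi(T,T')\in Q$. The function $\varphi$ is symmetric in its arguments and inherits the following properties:
\begin{itemize}
\item[(a)]
$T(\varphi(T,T'))\leq T(\varphi(T'',T'))$ for all types $T$, $T'$ and $T''$;
\item[(b)]
no point of $Q$ makes both $T$ and $T'$ strictly smaller than they are at $\varphi(T,T')$.
\end{itemize}

By anonymity and neutrality, $\varphi(K_{1},K_{2})$ and $\varphi(L_{1},L_{2})$ lie on the diagonal $y_{1}=y_{2}$. Along the diagonal, $K_{1}$ and $K_{2}$ strictly decrease, whereas $L_{1}$ and $L_{2}$ strictly increase. It follows from (b) that
\begin{equation*}
\varphi(K_{1},K_{2})=(1,1),
\qquad
\varphi(L_{1},L_{2})=(0,0).
\end{equation*}

Against $K_{1}$, type $U$ can obtain its unique best point $(1,1)$ by reporting $K_{2}$. Hence $\varphi(U,K_{1})=(1,1)$ by (a). Both $U$ and $L_{1}$ strictly decrease in $y_{1}$, so (b) gives $\varphi(U,L_{1})=(1,t)$ for some $t$. If $t<1$, then type $K_{1}$ gains against $U$ by reporting $L_{1}$. Thus $\varphi(U,L_{1})=(1,1)$, and the same argument with the indices interchanged gives $\varphi(U,L_{2})=(1,1)$.

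Put $\bm{z}=\varphi(U,D)$. Neither $L_{1}$ nor $L_{2}$ gains against $U$ by reporting $D$, and so
\begin{equation*}
(a-b)(z_{1}+z_{2})
=
L_{1}(\bm{z})+L_{2}(\bm{z})
\geq
L_{1}(1,1)+L_{2}(1,1)
=
2(a-b).
\end{equation*}
This means that $\bm{z}=(1,1)$.

On the other hand, against $L_{1}$, type $D$ can obtain its unique best point $(0,0)$ by reporting $L_{2}$. Hence $\varphi(D,L_{1})=(0,0)$. Both $D$ and $K_{1}$ strictly increase in $y_{2}$, so $\varphi(D,K_{1})=(t,0)$ for some $t$. If $t>0$, then type $L_{1}$ gains against $D$ by reporting $K_{1}$. Thus $\varphi(D,K_{1})=(0,0)$, and likewise $\varphi(D,K_{2})=(0,0)$. Neither $K_{1}$ nor $K_{2}$ gains against $D$ by reporting $U$, and so
\begin{equation*}
(b-a)(z_{1}+z_{2})=K_{1}(\bm{z})+K_{2}(\bm{z})\geq0.
\end{equation*}
This means that $\bm{z}=(0,0)$, a contradiction.
\end{proof}

If $\Psi$ is not proportional to the Chebyshev norm, then $\psi_{n-1}>\psi_{1}$ for all large $n$. Theorems~\ref{T-main} and~\ref{T-norm} therefore combine as follows.

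\begin{corollary}
\label{C-norm}
For a symmetric norm $\Psi$, the following statements are equivalent.
\begin{enumerate}
\item
For two experts, any number of alternatives and any box, there is an anonymous, neutral, Pareto-optimal and strategy-proof rule on consistent matrices.
\item
The same is true for every number of experts.
\item
The norm $\Psi$ is proportional to the Chebyshev norm.
\end{enumerate}
\end{corollary}

\subsection{Uniqueness of scalarization}

We return to the log-Chebyshev error. By a \emph{symmetric scalarization} we mean a complete preorder $\preceq$ on the vectors of logarithmic errors in $[0,\infty)^{m}$ with two properties: each vector is equivalent to its permutations, and a strict increase of all components makes a vector strictly worse. Examples are max-ordering, lexicographic max-ordering, and the comparison of sums of powers.

\begin{theorem}
\label{T-product}
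Let $n\geq3$ and $m\geq2$, and let $\preceq$ be a symmetric scalarization. Suppose that for every box, some strategy-proof rule on consistent matrices always returns a feasible vector whose errors are best with respect to $\preceq$. Then, for all $\bm{\alpha},\bm{\beta}\in(0,\infty)^{m}$,
\begin{equation*}
\bm{\alpha}\preceq\bm{\beta}
\quad\Longleftrightarrow\quad
\alpha_{1}+\cdots+\alpha_{m}\leq\beta_{1}+\cdots+\beta_{m}.
\end{equation*}
\end{theorem}
\begin{proof}
Fix positive numbers $\sigma,\gamma_{3},\ldots,\gamma_{m}$, and put $\bm{V}(r)=(r,\sigma-r,\gamma_{3},\ldots,\gamma_{m})$. Take $t>0$ smaller than $\sigma/2$ and than all $\gamma_{l}$, and consider the box in which $y_{1}=s\in[0,t]$ and all other components are zero. For $\alpha\geq0$ and $\beta\geq t$, the ideal points $-\alpha\bm{e}_{1}$, $\beta\bm{e}_{1}$ and $-\gamma_{l}\bm{e}_{2}$ give the logarithmic errors $\alpha+s$, $\beta-s$ and $\gamma_{l}$, respectively. We assign them to experts $1$, $2$ and $l\geq3$.

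The first expert prefers a smaller $s$ for every $\alpha$, and the second prefers a larger $s$ for every $\beta$. By strategy-proofness, the result $s^{\ast}$ depends on neither $\alpha$ nor $\beta$. With $\beta=\sigma-\alpha$, we see that for every $\alpha\in[0,\sigma-t]$, the point $r=\alpha+s^{\ast}$ makes $\bm{V}(r)$ best on $[\alpha,\alpha+t]$. Since $\bm{V}(r)$ is equivalent to $\bm{V}(\sigma-r)$, this fact applied to $\sigma-t-\alpha$ shows that $r=\alpha+t-s^{\ast}$ is best on $[\alpha,\alpha+t]$ as well.

Let $r\in[t,\sigma-t]$. We take $\alpha=r-s^{\ast}$ and $\alpha=r-t+s^{\ast}$, and note that the two resulting intervals cover $[r-t/2,r+t/2]$. Thus $\bm{V}(r)\preceq\bm{V}(r')$ whenever $|r-r'|\leq t/2$. It follows that all $\bm{V}(r)$ with $t\leq r\leq\sigma-t$ are equivalent. As $t$ is arbitrarily small, this holds for $0<r<\sigma$.

By symmetry, a transfer between any two components that keeps them positive yields an equivalent vector. Finitely many such transfers turn a positive vector into the constant vector with the same sum. Constant vectors are strictly ordered by their sums, which completes the proof.
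\end{proof}

In particular, no way of breaking ties makes the max-ordering or lexicographic max-ordering solutions strategy-proof for all boxes.

\section{Application to inconsistent pairwise comparisons}
\label{S-application}

The assumption of rank one cannot be dropped from Theorem~\ref{T-main}.

\begin{example}
Let $\bm{g}=\bm{0}$, $\bm{h}=(1,1,1)^{T}$, and
\begin{equation*}
\bm{A}=\begin{pmatrix}1&2&1/2\\1/2&1&2\\2&1/2&1\end{pmatrix},
\qquad
\bm{B}=\begin{pmatrix}1&1/2&1/4\\2&1&1/2\\4&2&1\end{pmatrix}.
\end{equation*}
Since $\bm{x}^{-}\bm{A}\bm{x}\geq2(x_{3}/x_{1})^{1/2}$ and $\bm{x}^{-}\bm{B}\bm{x}\geq4x_{1}/x_{3}$, the product of the errors is at least $4(\bm{x}^{-}\bm{B}\bm{x})^{1/2}$. Its minimum $4$ is attained only at the multiples of $(1,2,4)^{T}$, where the first expert has error $4$. If this expert submits the matrix of all ones, then the greatest minimizer of the product is $\bm{h}$, and the true error falls to $2$.
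\end{example}

A modified rule keeps exact Pareto optimality and bounds the gain from a false report by a quantity that tends to $1$ as the matrices approach consistency. The bound depends on neither the number of alternatives nor the box.

\begin{theorem}
\label{T-inconsistent}
For problem \eqref{P-multi} with arbitrary reciprocal matrices, there are two anonymous and neutral rules that agree on consistent matrices with the rule of Theorem~\ref{T-main} for equal weights, and have the following properties. Here $\bm{x}$ is the truthful result, $\widetilde{\bm{x}}$ is the result after $\bm{A}_{l}$ is replaced by $\widetilde{\bm{A}}_{l}$, and $\lambda_{k}$ is the spectral radius of $\bm{A}_{k}$.
\begin{enumerate}
\item
The first rule minimizes the product of the errors to within the factor $(\lambda_{1}\cdots\lambda_{m})^{2}$, and satisfies
\begin{equation*}
\bm{x}^{-}\bm{A}_{l}\bm{x}\leq\lambda_{l}^{2}\,\widetilde{\bm{x}}^{-}\bm{A}_{l}\widetilde{\bm{x}}.
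\end{equation*}
\item
The second rule is Pareto-optimal. If the spectral radii of $\bm{A}_{1},\ldots,\bm{A}_{m}$ and $\widetilde{\bm{A}}_{l}$ are at most $\lambda$, it satisfies
\begin{equation*}
\bm{x}^{-}\bm{A}_{l}\bm{x}\leq\lambda^{6m+2}\,\widetilde{\bm{x}}^{-}\bm{A}_{l}\widetilde{\bm{x}}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eta_{k}=\log\lambda_{k}$ and $H=\eta_{1}+\cdots+\eta_{m}$. We replace each $\bm{A}_{k}$ by the consistent matrix $\widehat{\bm{x}}\widehat{\bm{x}}^{-}$, where $\widehat{\bm{x}}$ is given by \eqref{E-proxy} for $\bm{A}_{k}$. This changes the logarithm of each entry by at most $\eta_{k}$, so the old and new logarithmic errors satisfy $|E_{k}-\widehat{E}_{k}|\leq\eta_{k}$.

The first rule applies Theorem~\ref{T-main} with equal weights to the new matrices. Let $\bm{z}$ and $\widetilde{\bm{z}}$ be its results, in logarithmic coordinates, for the true and false profiles. Then
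\begin{equation}
E_{l}(\bm{z})
\leq
\widehat{E}_{l}(\bm{z})+\eta_{l}
\leq
\widehat{E}_{l}(\widetilde{\bm{z}})+\eta_{l}
\leq
E_{l}(\widetilde{\bm{z}})+2\eta_{l}.
\label{I-first}
\end{equation}
Since $\bm{z}$ minimizes $\sum_{k}\widehat{E}_{k}$, we also have $\sum_{k}E_{k}(\bm{z})\leq\sum_{k}E_{k}(\bm{y})+2H$ for all $\bm{y}\in Y$. This proves the first statement.

To construct the second rule, let $M$ be the set of minimizers of $\sum_{k}E_{k}(\bm{y})$ over those $\bm{y}\in Y$ for which $E_{k}(\bm{y})\leq E_{k}(\bm{z})$ for all $k$. This set is a nonempty polyhedron, and all its points are Pareto-optimal. We claim that
\begin{equation}
\rho(\bm{y}-\bm{z})\leq6H
\quad\text{for some }\bm{y}\in M.
\label{I-near}
\end{equation}

Take any $\bm{y}^{\ast}\in M$, and put $\bm{\delta}=\bm{y}^{\ast}-\bm{z}$ and $\Delta_{k}=E_{k}(\bm{z})-E_{k}(\bm{y}^{\ast})\geq0$. By the first part, $\sum_{k}\Delta_{k}\leq2H$. Fix $k$, write $\bm{A}_{k}=(a_{ij})$, and define
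\begin{equation*}
\nu_{ij}=\log a_{ij}+z_{j}-z_{i}-E_{k}(\bm{y}^{\ast}).
\end{equation*}
The definition of $E_{k}$ at $\bm{z}$ and at $\bm{y}^{\ast}$ gives, for all $i$ and $j$,
\begin{equation}
\nu_{ij}\leq\Delta_{k},
\qquad
\nu_{ij}\leq\delta_{i}-\delta_{j}.
\label{I-nu}
\end{equation}
The numbers $\log a_{ij}$ are within $\eta_{k}$ of numbers of the form $p_{i}-p_{j}$. Hence, for all $i,j,r,s$,
\begin{equation}
\nu_{ij}+\nu_{rs}
\leq
\nu_{is}+\nu_{rj}+4\eta_{k}
\leq
\Delta_{k}+\delta_{r}-\delta_{j}+4\eta_{k}.
\label{I-cross}
\end{equation}

If no $\nu_{rs}$ is positive, we put $T_{k}=\varnothing$. Otherwise, let $c$ be the minimum of $\delta_{r}-\nu_{rs}$ over the pairs with $\nu_{rs}>0$, and put
\begin{equation*}
T_{k}=[c,d],
\qquad
d=c+\Delta_{k}+4\eta_{k}.
\end{equation*}
Consider a pair with $\nu_{ij}>0$. We have $\delta_{i}-c\geq\nu_{ij}$ by the choice of $c$, and $d-\delta_{j}\geq\nu_{ij}$ by \eqref{I-cross}. By \eqref{I-nu}, both $d-c$ and $\delta_{i}-\delta_{j}$ are at least $\nu_{ij}$ too. Therefore, the interval $T_{k}\cap[\delta_{j},\delta_{i}]$ has length at least $\nu_{ij}$.

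Let $\theta(t)$ be the integral from $0$ to $t$ of the indicator function of $T_{1}\cup\cdots\cup T_{m}$, and put $y_{i}=z_{i}+\theta(\delta_{i})$. Then $\bm{y}\in Y$ by Lemma~\ref{L-exchange}, and
\begin{equation*}
\rho(\bm{y}-\bm{z})\leq\sum_{k}(\Delta_{k}+4\eta_{k})\leq6H.
\end{equation*}
For each $k$, in the notation above,
\begin{equation*}
\log a_{ij}+y_{j}-y_{i}-E_{k}(\bm{y}^{\ast})
=
\nu_{ij}-(\theta(\delta_{i})-\theta(\delta_{j})).
\end{equation*}
If $\nu_{ij}>0$, this number is nonpositive by the choice of $T_{k}$. If $\nu_{ij}\leq0$, it lies between $\nu_{ij}$ and $\nu_{ij}-(\delta_{i}-\delta_{j})$, and is again nonpositive by \eqref{I-nu}. Thus $E_{k}(\bm{y})\leq E_{k}(\bm{y}^{\ast})$ for all $k$. Hence $\bm{y}\in M$, which proves \eqref{I-near}.

The second rule returns the point closest to $\bm{z}$ in the Euclidean norm among all $\bm{y}\in M$ with $\rho(\bm{y}-\bm{z})\leq6H$. These vectors form a nonempty closed convex set, so the point is unique. The rule is Pareto-optimal, anonymous and neutral. For consistent matrices, $\bm{z}\in M$, and the rule returns $\bm{z}$.

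Let $\bm{y}$ and $\widetilde{\bm{y}}$ be its results for the true and false profiles. By \eqref{I-first}, \eqref{I-Lipschitz} and the bound $\rho(\widetilde{\bm{y}}-\widetilde{\bm{z}})\leq6m\log\lambda$, we obtain
\begin{equation*}
E_{l}(\bm{y})
\leq
E_{l}(\bm{z})
\leq
E_{l}(\widetilde{\bm{z}})+2\eta_{l}
\leq
E_{l}(\widetilde{\bm{y}})+(6m+2)\log\lambda.
\qedhere
\end{equation*}
\end{proof}

\section{Conclusions}
\label{S-conclusions}

We have studied the choice of a Pareto-optimal vector of ratings under box constraints when the comparison matrices come from interested parties. For consistent matrices, the greatest minimizer of the product of the log-Chebyshev errors gives no expert a reason to misreport, whatever the numbers of experts and alternatives. Up to a factor, no other symmetric norm admits an anonymous, neutral, Pareto-optimal and strategy-proof rule in all such problems. This gives a reason for using log-Chebyshev approximation that is independent of its algebraic convenience.

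Several questions remain. Theorem~\ref{T-norm} uses neutrality and an even number of experts, and we do not know whether the characterization holds without neutrality or for a fixed odd number of experts. Our guarantees concern false reports by one expert and do not cover coalitions. For inconsistent matrices, the guarantee is approximate, and it would be of interest to know whether the exponent $6m+2$ can be replaced by a constant while exact Pareto optimality is kept.

\end{document}
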